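# Social Learning with Higher-Order Misspecification: A Structure Theorem

Claude

*Autonomous unpublished manuscript*

This paper shows that, in the canonical model of social learning, no finite number of orders of agents' beliefs about one another restricts what they learn. There are two states, finitely many undominated actions, and unbounded signals with integrable log-likelihood ratios. Fix any finite space of Bayesian types and any $n$. By changing beliefs only beyond order $n$, where we admit rule-of-thumb types, we approximate any state-contingent distribution over correct learning, incorrect learning, cycling and disagreement. When the log-likelihood ratio has a log-concave density, an arbitrarily small disagreement about the prior, at an arbitrarily high order, makes a fully Bayesian society herd almost surely on a prescribed extreme action in both states. Agents who ignore the history restore approximate robustness when there are two actions. With more actions and heterogeneous tastes they need not: learning can be almost surely incorrect in environments that satisfy the assumptions of Bohren and Hauser (2021) and are correctly specified up to any given order.

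KEYWORDS: Social learning, Higher-order beliefs, Model misspecification
JEL: C72, D83

## 1 Introduction

How much must people know about one another in order to learn from one another? To interpret a predecessor's action, an agent needs a model of how that predecessor read the history, hence a model of the predecessor's model, and so on. The classical theory ends this regress by making the true model common knowledge. It then delivers its central positive result: with unbounded private signals, society learns the state (Smith and Sørensen 2000). Work on misspecified learning typically alters the first steps of the regress and fixes the rest by assumption.

Bohren and Hauser (2021) introduced type spaces that represent whole hierarchies of models. They proved that learning is robust when some agents ignore the history and all others hold models close to the truth. An analyst, however, can hope to measure only finitely many orders of a hierarchy. What do those orders imply about the long run?

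In the canonical model, they imply nothing. Suppose that signals are Gaussian, or more generally that their log-likelihood ratio has a positive log-concave density. Every agent is Bayesian and knows the signal distribution and the payoffs, and this is commonly believed. Every agent has prior $p$, believes that everyone has prior $p$, believes that everyone believes this, and so on for $n\geq 4$ steps. After that, the prior is commonly believed to be some $p'\neq p$. Theorem 1 shows that this society almost surely becomes certain of one particular state, whichever state is true. That state is determined by the parity of $n$ and the sign of $p-p'$. It does not matter how large $n$ is or how close $p'$ is to $p$.

Our main result, Theorem 2, shows that this is general. Start from any finite space of Bayesian types, correctly specified or not, with two states, no dominated actions, and unbounded signals whose log-likelihood ratios are integrable. Hold the first $n$ orders of all beliefs exactly fixed. For each state, choose any distribution over which types learn correctly, learn incorrectly, or cycle. The remaining orders can be completed so as to approximate both distributions. For instance, society can become certain of the wrong state with probability close to one in *both* states. The completion uses rule-of-thumb types who exist only deep in agents' hierarchies. Under log-concavity, their beliefs need differ only arbitrarily little from rational ones.

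Two forces drive these results. The first is *contagion*. An agent who thinks that her predecessors are pessimistic discounts their low actions and treats their high actions as strong evidence. She therefore becomes optimistic. We identify a form of pessimism that turns into the same form of optimism at the next order, along every sequence of actions, and so survives any number of orders. The second force is *amplification*. Under log-concavity, three orders of inference turn an arbitrarily small constant bias into this extreme form.

We then ask whether agents who ignore the history, as in Bohren and Hauser (2021), stop the contagion. With two actions they do: if models are correct to order $n$, the probability that learning fails is exponentially small in $n$ (Theorem 3). With more actions they may not. In a simple model of demand with heterogeneous tastes and a small share of such agents, beliefs can be driven to either state almost surely, although models are correct to order $n$ (Proposition 3).

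**Related Literature.** We use the sequential model of Banerjee (1992), Bikhchandani, Hirshleifer, and Welch (1992) and Smith and Sørensen (2000), with the type spaces of Bohren and Hauser (2021). The closest results concern fragility. Frick, Iijima, and Ishii (2020, 2023) show that small misperceptions of others' characteristics can lead to extreme failures of social learning, including long-run beliefs that do not depend on the state. Arieli et al. (2024) study misperceptions of the tails of others' signals. Acemoglu, Chernozhukov, and Yildiz (2016) show that asymptotic agreement is fragile to uncertainty about the signal distribution. Murooka and Yamamoto (2023, 2025) show that a small bias can destroy learning in a game when players are unaware that their views differ. These papers perturb the lowest orders of agents' beliefs. We leave any prescribed number of orders untouched and obtain every outcome.

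The idea of altering only the tail of a hierarchy is due to Rubinstein (1989) and Weinstein and Yildiz (2007, 2013), from whom we take the term *structure theorem*. Their arguments select among multiple rationalizable outcomes. Here each agent has an essentially unique rationalizable strategy, determined by finitely many orders. The discontinuity lies entirely in the long run.

Contagion builds on the observation that correcting for redundancy requires anti-imitation (Eyster and Rabin 2014), and on the opposition between level-2 and level-3 agents in Bohren and Hauser (2021, Section 4.3). Deciding whether a herd survives by the summability of tail probabilities is standard (Rosenberg and Vieille 2019; Arieli et al. 2024).

Section 2 presents the framework, Section 3 the results, and Section 4 two applications. Section 5 concludes. All proofs are in the appendices.

## 2 Framework

### 2.1 The Model

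**States and Actions.** The state is $\omega\in\{L,R\}$. Agent $t=1,2,\dots$ observes the history $h_t=(a_1,\dots,a_{t-1})$ and chooses $a_t\in\{1,\dots,M\}$, where $M\geq2$. A *path* is an infinite sequence of actions, and $P^\omega$ denotes true probabilities in state $\omega$. Beliefs are measured as log odds of $R$ against $L$.

**Signals.** Agent $t$ also observes a private signal $s_t\in\mathbb R$. Given $\omega$, signals are i.i.d. with an atomless distribution $F^\omega$ that has full support. They are normalized so that $dF^R/dF^L=e^s$. We use the same symbol for a distribution and its c.d.f.

**Types.** An *environment* is a finite set of types $\Theta$ and a distribution $\pi$ on it. Each agent's type is private and is drawn from $\pi$, independently of everything else. Types in the support of $\pi$ are *actual*. The others exist only in agents' minds.

Type $\theta$ has cutoffs $-\infty=c_{\theta,0}\leq c_{\theta,1}\leq\dots\leq c_{\theta,M}=\infty$. It chooses $m$ when its posterior lies in $I_{\theta,m}\equiv(c_{\theta,m-1},c_{\theta,m}]$, as an expected utility maximizer would. It also has a *signal model* $(\hat F^L_\theta,\hat F^R_\theta)$. These distributions are atomless with full support, and their log-likelihood ratio $\ell_\theta$ is an increasing bijection of $\mathbb R$. The signal model is *correct* if it equals $(F^L,F^R)$. If the type's belief after $h_t$ is $x_{\theta,t}$, its posterior is $x_{\theta,t}+\ell_\theta(s_t)$.

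A *Bayesian* type has a prior $x_{\theta,1}\in\mathbb R$ and a subjective type distribution $\hat\pi_\theta\in\Delta(\Theta)$, and it derives $x_{\theta,t}$ from Bayes rule. An *anchor* is a rule-of-thumb type whose belief is a given function of the history. An anchor with a constant finite belief is *autarkic*.

We invoke the following assumptions as needed.

**Assumption 1 (No Dominated Actions).** *For every type, $c_{\theta,1}<\dots<c_{\theta,M-1}$ are finite. Anchors have finite beliefs.*

**Assumption 2 (Finite Information).** *The signal $s$ and every $\ell_\theta(s)$ are integrable under $F^L$, $F^R$ and every $\hat F^\omega_{\theta'}$.*

When all signal models are correct, this says that the Kullback-Leibler divergences between $F^L$ and $F^R$ are finite.

**Assumption 3 (Log-Concavity).** *$F^L$ has a positive log-concave density.*

The density of $F^R$ is then log-concave as well, and $s$ is integrable under both. Gaussian signals satisfy Assumption 3. So does the leading example of Bohren and Hauser (2021), in which the private belief $q$ has c.d.f.s $2q-q^2$ and $q^2$.

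### 2.2 Hierarchies of Models

The *label* of a Bayesian type consists of its cutoffs, signal model and prior. The label of an anchor consists of its cutoffs, signal model and belief function.

**Definition 1 (Agreement to Order $n$).** *Two types agree to order $0$ if they have the same label. They agree to order $n+1$ if they have the same label and, when Bayesian, their subjective type distributions give equal probability to every class of types that agree to order $n$. Two environments agree to order $n$ if their true type distributions give equal probability to every such class.*

### 2.3 Examples

A *standard* type is Bayesian, has the correct signal model, and believes that everyone is of its own type. Under Assumption 1, a society consisting of one standard type learns the state almost surely (Smith and Sørensen 2000).

**Example 1 (Two Priors).** Fix distinct $p,p'\in(0,1)$. All types are Bayesian, with the same cutoffs and the correct signal model. Type $\xi_0$ is a standard type with prior probability $p'$ on $R$. For $n\geq1$, type $\xi_n$ has prior probability $p$ and believes that everyone is of type $\xi_{n-1}$. Then $\xi_n$ agrees to order $n-1$ with the standard type whose prior is $p$.

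## 3 Asymptotic Learning

### 3.1 Belief Updating and Learning Outcomes

A Bayesian type $\theta$ believes that action $m$ is chosen at date $t$ in state $\omega$ with probability

$$\hat\psi^\omega_{\theta,t}(m)=\sum_{\theta'}\hat\pi_\theta(\theta')\,\hat F^\omega_\theta\{s: x_{\theta',t}+\ell_{\theta'}(s)\in I_{\theta',m}\}.\tag{1}$$

It updates according to

$$x_{\theta,t+1}=x_{\theta,t}+\log\frac{\hat\psi^R_{\theta,t}(a_t)}{\hat\psi^L_{\theta,t}(a_t)}.\tag{2}$$

Under Assumption 1 all these probabilities are positive, and a Bayesian belief rises after action $M$ and falls after action $1$. By induction on $n$, types that agree to order $n$ hold the same beliefs through date $n+1$.

Suppose that a type has the correct signal model, and believes that everyone has the correct signal model, belief $y$, and cutoffs $c_1<\dots<c_{M-1}$ with intervals $I_m$. Its update after action $m$ is

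$$D_m(y)\equiv\log\frac{F^R(I_m-y)}{F^L(I_m-y)}=\log E^L[e^s\mid y+s\in I_m].\tag{3}$$

Each $D_m$ is continuous and strictly decreasing, and $D_1<0<D_M$. Moreover, $y+D_m(y)$ lies in the closure of $I_m$, which is the overturning principle of Smith and Sørensen (2000).

**Definition 2 (Learning Outcomes).** *A type has outcome $R$, or learns $R$, if its belief tends to $\infty$. It has outcome $L$, or learns $L$, if its belief tends to $-\infty$. It has outcome $C$, or cycles, if its belief has limit superior $\infty$ and limit inferior $-\infty$.*

With $k$ actual types, the vectors in $\{L,R,C\}^k$ include correct, incorrect, cyclical and mixed learning, and every pattern of entrenched disagreement.

### 3.2 Contagion

Let $N^R_t$ count the actions other than $1$ in $h_t$, and let $N^L_t$ count the actions other than $M$.

**Definition 3 (Commitment).** *On a given path, a sequence of beliefs is committed to $R$ if there are $b>0$ and $K$ such that $x_t\geq bN^R_t-K$ for all $t$. It is committed to $L$ if there are $b>0$ and $K$ such that $x_t\leq K-bN^L_t$ for all $t$.*

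The constants may depend on the path. For a type committed to $R$, even infinitely many choices of action $1$ carry only a bounded amount of evidence.

**Lemma 1 (Contagion).** *Under Assumptions 1 and 2, fix a path and a Bayesian type $\theta$. If every type in the support of $\hat\pi_\theta$ is committed to $L$, then $\theta$ is committed to $R$. The same holds with $L$ and $R$ exchanged.*

Each time that agents committed to $L$ choose action $1$, they become more confident, so their next such choice reveals less. By Assumption 2, the total revealed is finite. Any other action can only have come from a favorable signal.

**Lemma 2 (Convergence).** *Under Assumptions 1 and 2, let $\theta$ be an actual type. In either state, almost surely on the event that $\theta$ is committed to $R$, it learns $R$ and all but finitely many agents of this type choose $M$. The symmetric statement holds for $L$.*

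### 3.3 Amplification

The next lemma produces commitment from an arbitrarily small bias.

**Lemma 3 (Amplification).** *Under Assumption 3, fix cutoffs as in Assumption 1 and a path. Let $x^*_t$ be the belief of a standard type. Let $x^0_t$ be any real sequence with $x^0_t=x^*_t+\varepsilon$ for all large $t$. From arbitrary initial values, define*

$$x^j_{t+1}=x^j_t+D_{a_t}(x^{j-1}_t),\qquad j=1,2,3.$$

*If $\varepsilon>0$, then $x^3$ is committed to $L$. If $\varepsilon<0$, then $x^3$ is committed to $R$.*

An observer who overestimates others' optimism by $\varepsilon$ makes a small error after each action, always in the same direction. During a herd, log-concavity makes this error at least a fixed fraction of the rational update. The rational belief travels an infinite distance on every path, so the errors accumulate without bound. Two further orders convert this growing gap into commitment.

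**Theorem 1 (Two Priors).** *Consider any environment made up of the types in Example 1, under Assumptions 1 and 3, and let $p'<p$. In both states, almost surely, every actual type $\xi_n$ with $n\geq4$ learns $L$ if $n$ is even and $R$ if $n$ is odd. All but finitely many agents of that type choose the corresponding action, $1$ or $M$. If $p'>p$, the roles of $L$ and $R$ are reversed.*

A change of prior is behaviorally equivalent to a shift of all cutoffs. The theorem therefore also applies to a common prior with a small higher-order disagreement about payoffs.

The failure is also topologically typical. Let $J\subset(0,1)$ be a nondegenerate compact interval. A sequence $(p^0,p^1,\dots)\in J^{\mathbb N}$ describes a society in which everyone has prior $p^0$, believes that everyone has prior $p^1$, and so on. The cutoffs and the correct signal model are commonly believed.

**Corollary 1 (Generic Cycling).** *Under Assumptions 1 and 3, the sequences for which society cycles almost surely in both states contain a dense $G_\delta$ subset of $J^{\mathbb N}$ in the product topology.*

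### 3.4 The Structure Theorem

We now allow any finite pattern of misspecification at low orders.

**Theorem 2 (Structure Theorem).** *Take an environment in which every type is Bayesian and Assumptions 1 and 2 hold. Let $\theta_1,\dots,\theta_k$ be its actual types. Fix an order $n$, a tolerance $\eta>0$, and any distributions $\rho^L,\rho^R$ on $\{L,R,C\}^k$.*

1. *There is an environment with actual types $\theta'_1,\dots,\theta'_k$, where $\theta_i'$ has the same probability as $\theta_i$ and agrees with it to order $n$, in which the distribution of outcomes in each state $\omega$ is within $\eta$ of $\rho^\omega$ in total variation. Almost surely, agents of a type that learns $L$ or $R$ eventually all choose $1$ or $M$, respectively.*
2. *If $\rho^L=\rho^R$ is a point mass, that outcome can be obtained with probability one in both states.*
3. *Suppose that Assumption 3 also holds, and fix $\varepsilon>0$. In parts 1 and 2, every anchor can be taken to have the correct signal model and a belief within $\varepsilon$ of a standard type's belief at every history. If the point mass in part 2 lies in $\{L,R\}^k$, no anchor is needed. The types added beyond order $n$ are then Bayesian, with the correct signal model and priors within $\varepsilon$ of one another.*

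The proof attaches a switch beneath the first $n$ orders of each hierarchy. By contagion, holding the switch in one position drives the actual type to a chosen state. Moving the switch back and forth produces cycles. These cycles reveal the state to an outside observer, so the final position of the switch can be made to depend on the state, with small error, through the history alone.

The original environment need not be correctly specified. Within the class covered by the theorem, a prediction that some bias causes incorrect learning depends on the tail of the hierarchy just as much as a prediction of correct learning does.

### 3.5 Robustness with Autarkic Types

Bohren and Hauser (2021) assume that some agents are autarkic and that others know it. We now consider this case, dropping Assumptions 1 to 3. Cutoffs may coincide or be infinite, but each type has at least two actions with nonempty $I_{\theta,m}$. A type with belief $-\infty$ or $\infty$ takes the lowest or highest of these.

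Fix a correctly specified environment $\mathcal E$. A share $\alpha\in(0,1)$ of agents are autarkic, and their actions have a full-support distribution $\chi^\omega$. The rest are *social*: Bayesian types $u\in U$ that differ only in their cutoffs, occur with probabilities $(1-\alpha)w_u>0$, and know $\pi$. All types have the correct signal model and a common prior.

A *conjecture* $\mu$ specifies a distribution $\mu_u$ of beliefs in $[-\infty,\infty]$ for each $u$. It is *certain* if it uses only $\pm\infty$. We write $[x]$ for the conjecture that every social agent has belief $x$. Define

$$\psi^\omega_\mu(m)=\alpha\chi^\omega(m)+(1-\alpha)\sum_u w_u\int F^\omega(I_{u,m}-x)\,d\mu_u(x),$$

$$\gamma(q,\mu)=\sum_m q(m)\log\frac{\psi^R_\mu(m)}{\psi^L_\mu(m)}.$$

As in Bohren and Hauser (2021), $\gamma(q,\mu)$ is the expected change in belief, here for an agent who holds conjecture $\mu$ when actions have distribution $q$. Let $q^L\equiv\psi^L_{[-\infty]}$ be the action distribution under correct learning in state $L$.

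**Theorem 3 (Autarkic Types).** *Let the state be $L$. Symmetric statements hold in state $R$.*

1. *Suppose that $\gamma(q^L,\mu)<0$ for every conjecture $\mu$. Then there are $A$ and $r<1$ such that, in every environment that agrees with $\mathcal E$ to order $n\geq1$, all actual social types learn $L$ with probability at least $1-Ar^n$. The hypothesis always holds when $M=2$.*
2. *Suppose that $\gamma(q^L,\mu)>0$ for some certain conjecture $\mu$. Then for every $n$ there is an environment that agrees with $\mathcal E$ to order $n$ in which, almost surely, no actual social type learns $L$.*
3. *Suppose that certain conjectures $\mu_+$ and $\mu_-$ satisfy $\gamma(\psi^L_{[x]},\mu_+)>0>\gamma(\psi^L_{[x]},\mu_-)$ for all $x\in[-\infty,\infty]$. Then for every $n$ there is an environment that agrees with $\mathcal E$ to order $n$ in which, almost surely, every actual social type learns $R$.*

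In parts 2 and 3, the only anchors added are types that always take one action. These are noise types in the sense of Bohren and Hauser (2021), and the environments satisfy their Assumptions 1 to 4. Their robustness theorem does not apply because it requires each subjective type distribution to be close to $\pi$ in total variation, which agreement to order $n$ does not imply.

### 3.6 Discussion

**Finite Information.** Assumption 2 cannot be dropped from Theorem 2. If signals carry infinite information, one order of belief in Bayesian updating rules out an incorrect herd.

**Proposition 1.** *Suppose that Assumption 1 holds, all signal models are correct, and $\int|s|\,dF^L=\infty$. If some actual type is Bayesian and believes that everyone is Bayesian, then in state $L$, almost surely, infinitely many agents choose an action other than $M$.*

**Limits of the Results.** The first $n+1$ agents behave exactly as in the original environment, and we do not bound the date at which behavior diverges. All results concern two states. For $M\geq3$, Theorem 3 is not a full characterization: it leaves open the case in which $\gamma(q^L,\mu)\geq0$ for some conjecture but no certain conjecture makes it positive.

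## 4 Applications

### 4.1 Level-k Reasoning at Every Depth

Let level 1 be autarkic, and let level $j+1$ be Bayesian and believe that everyone is level $j$. All levels have the same prior, the same cutoffs and the correct signal model. Level 2 is the naive learner of Eyster and Rabin (2010), and Bohren and Hauser (2021) study populations that contain levels up to 3. Level $j$ agrees with the standard type to order $j-2$, so one might expect deep reasoning to restore complete learning. It does not.

**Proposition 2.** *Under Assumptions 1 and 2, let every agent be of level $j\geq2$. If $j$ is even, then in each state, with positive probability, every agent chooses the extreme action that matches the other state. If $j$ is odd, then in each state, almost surely, the belief has no limit in $[-\infty,\infty]$.*

### 4.2 Demand with Heterogeneous Tastes

Let actions be quantities. A consumer with baseline demand $u\in\{1,\dots,M-1\}$ buys $u+1$ units if she thinks that $R$ is more likely than $L$, and $u$ units otherwise. The prior is uniform. Baseline $u$ has share $w_u>0$ among both autarkic and social consumers. This defines an environment $\mathcal E$ as in Section 3.5, in which learning is almost surely correct.

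**Proposition 3.** *Suppose that $w$ is not monotone, as with $w=(1/4,1/2,1/4)$. There is an $\bar\alpha>0$ such that, for every $\alpha\in(0,\bar\alpha)$, every $n$ and every $\omega^*\in\{L,R\}$, some environment agrees with $\mathcal E$ to order $n$ and has all actual social types learn $\omega^*$ almost surely in both states.*

Suppose that a consumer believes that those with low baselines are pessimists and those with high baselines are optimists. She then expects no social consumer to buy some intermediate quantity, and reads each such purchase as fresh autarkic evidence. Depending on where she draws the line, this evidence favors $R$ or $L$. Both optimists and pessimists therefore arise at the next order, which sustains the same conjectures there.

## 5 Conclusion

With unbounded signals of finite information and only Bayesian types, the long-run outcome of social learning is not restricted by any finite number of orders of beliefs. Under log-concavity, the required departure from common knowledge can be both arbitrarily remote and arbitrarily small. Autarkic agents make finitely many orders approximately sufficient in binary choice, but not in general. In the canonical model, a long-run prediction therefore rests on an assumption about the entire hierarchy of models.

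## A Proofs from Section 3

We use two standard facts. A martingale with bounded increments is $o(t)$ almost surely (the *strong law*). Almost surely, a sequence of adapted events occurs infinitely often if and only if the sum of their conditional probabilities diverges (the *conditional Borel-Cantelli lemma*).

### A.1 Contagion and Convergence

**Proof of Lemma 1.** Let $\Theta_0$ be the support of $\hat\pi_\theta$, and suppose that its types are committed to $L$. The other case is symmetric. Since $\Theta_0$ is finite, we may use common constants $b$ and $K$. For $j\geq0$, put

$$z_j=\min_{\theta'\in\Theta_0}\ell_{\theta'}^{-1}(c_{\theta',1}-K+bj).$$

Then $z_j$ increases to $\infty$. At a date with $N^L_t=j$, a type in $\Theta_0$ chooses an action other than $1$ only if $s>z_j$.

Every action other than $M$ raises $N^L$, so each $j$ occurs at most once among the dates at which such actions are taken. Also, a lower bound on the likelihood ratio of an action that holds for each type in $\Theta_0$ holds for the mixture (1). We now bound the increment in (2).

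*Action $1$.* The increment is at least $\log\hat\psi^R_{\theta,t}(1)\geq\log\hat F^R_\theta(z_j)$. We have $\hat F^R_\theta(z_0)>0$ and, by Assumption 2,

$$\sum_j\big(1-\hat F^R_\theta(z_j)\big)\leq\sum_{\theta'\in\Theta_0}\sum_j\hat F^R_\theta\{s:\ell_{\theta'}(s)>c_{\theta',1}-K+bj\}<\infty.$$

So the total decrease over these dates is finite.

*Actions strictly between $1$ and $M$.* The increment is at least $\ell_\theta(z_j)$, which tends to $\infty$. So all but finitely many of these increments exceed $1$.

*Action $M$.* Each type in $\Theta_0$ chooses $M$ on a half-line $(z,\infty)$ with $z\geq z_0$. The likelihood ratio of this half-line is the conditional mean of $e^{\ell_\theta}$ on it under $\hat F^L_\theta$. This mean is increasing in $z$ and exceeds one. So the increments are bounded below by a positive constant.

Summing the three cases shows that $\theta$ is committed to $R$. □

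**Proof of Lemma 2.** On the event in question, $x_{\theta,t}\geq bN^R_t-K\geq-K$ for all $t$. The conditional probability that $a_t\neq1$ is then at least $\pi(\theta)F^\omega\{s:\ell_\theta(s)>c_{\theta,1}+K\}>0$. By the strong law, $\liminf N^R_t/t>0$, and hence $\liminf x_{\theta,t}/t>0$. Assumption 2 now gives

$$\sum_tF^\omega\{s:\ell_\theta(s)\leq c_{\theta,M-1}-x_{\theta,t}\}<\infty.$$

By the conditional Borel-Cantelli lemma, only finitely many agents of type $\theta$ choose an action other than $M$. □

### A.2 Amplification

**Proof of Lemma 3.** Assumption 3 is symmetric in the two states, so it suffices to treat $\varepsilon>0$.

Call a pair $(y,m)$ *confirming* if $m=M$ and $y>c_{M-1}$, or if $m=1$ and $y\leq c_1$. Call any other pair a *surprise*. Set $v(y,m)=|D_m(y)|$ for confirming pairs and $v(y,m)=1$ for surprises.

*Step 1: Estimates.* We show that there are positive constants $B,\delta,A,\kappa$ with the following properties.

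(a) For all pairs, $v(y,m)\leq B$. For surprises, $|y+D_m(y)|\leq B$.

(b) For all pairs, $D_m(y)-D_m(y+\varepsilon)\geq\delta v(y,m)$ and $D_m(y-\varepsilon)-D_m(y)\geq\delta v(y,m)$.

(c) For $z\geq0$, we have $D_M(y+z)\leq Ae^{-\kappa z}D_M(y)$ when $y\geq c_{M-1}$, and $|D_1(y-z)|\leq Ae^{-\kappa z}|D_1(y)|$ when $y\leq c_1$.

Let $\phi_m(y)=y+D_m(y)=\log E^L[e^{y+s}\mid y+s\in I_m]$. By log-concavity, the distribution of $y+s$ increases with $y$ in the likelihood ratio order. This remains true after conditioning on $I_m$, so $\phi_m$ is nondecreasing.

Since $\phi_m$ takes values in the closure of $I_m$, it is bounded on the set $Y_m$ of $y$ for which $(y,m)$ is a surprise. This is immediate for $1<m<M$. On $Y_M$ we have $c_{M-1}\leq\phi_M\leq\phi_M(c_{M-1})$, and on $Y_1$ we have $\phi_1(c_1)\leq\phi_1\leq c_1$. For confirming pairs, $v\leq\max\{D_M(c_{M-1}),|D_1(c_1)|\}$. This proves (a).

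The function

$$D_m(y)-D_m(y+\varepsilon)=\varepsilon-[\phi_m(y+\varepsilon)-\phi_m(y)]$$

is continuous and positive. It tends to $\varepsilon$ at each infinite end of $Y_m$, because $\phi_m$ is monotone and bounded there. It is therefore bounded away from zero on $Y_m$. The same holds for $D_m(y-\varepsilon)-D_m(y)$, which proves (b) for surprises.

Now let $y\to\infty$ and write $z=c_{M-1}-y$. Since $F^R(z)\leq e^zF^L(z)$,

$$D_M(y)=\log\frac{1-F^R(z)}{1-F^L(z)}\sim F^L(z).$$

The c.d.f. and survival function of a log-concave density are log-concave (Bagnoli and Bergstrom 2005). Hence $F^L(z-\varepsilon)/F^L(z)$ is nondecreasing in $z$, and it is less than one. It follows that $\limsup_{y\to\infty}D_M(y+\varepsilon)/D_M(y)<1$. As $D_M$ is continuous, positive and strictly decreasing, there is an $r<1$ with

$$D_M(y+\varepsilon)\leq rD_M(y)\quad\text{for all }y\geq c_{M-1}-\varepsilon.$$

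The same argument, using $1-F^R$, gives $|D_1(y-\varepsilon)|\leq r|D_1(y)|$ for $y\leq c_1+\varepsilon$, after increasing $r<1$ if necessary. These two inequalities give (b) for confirming pairs. Iterating them gives (c).

*Step 2: A clock.* Call date $t$ confirming or a surprise according to the pair $(x^*_t,a_t)$. Put $v_t=v(x^*_t,a_t)$ and $V_t=\sum_{\tau<t}v_\tau$. Let $S_t\leq V_t$ be the number of surprises before $t$.

We claim that $V_t\to\infty$. This is clear if there are infinitely many surprises. Otherwise the action is eventually a constant $m\in\{1,M\}$, since consecutive confirming dates have the same action. If $V_t$ were bounded, then $x^*_t$ would converge to a finite $y$ with $D_m(y)=0$, which is impossible.

Since $v_t\leq B$, we also have

$$\sum_tv_te^{-\kappa\delta V_t}\leq e^{\kappa\delta B}\int_0^\infty e^{-\kappa\delta z}\,dz<\infty.\tag{4}$$

*Step 3: The gaps diverge.* Let $d^j_t=x^j_t-x^*_t$. For $j\geq1$,

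$$d^j_{t+1}-d^j_t=D_{a_t}(x^*_t+d^{j-1}_t)-D_{a_t}(x^*_t).$$

By (b), $d^1_{t+1}-d^1_t\leq-\delta v_t$ for large $t$. So eventually $d^1_t\leq-\varepsilon$. By (b) and the monotonicity of $D_m$, eventually $d^2_{t+1}-d^2_t\geq\delta v_t$. Hence, for some $K$ and all $t$,

$$d^1_t\leq K-\delta V_t,\qquad d^2_t\geq\delta V_t-K.\tag{5}$$

*Step 4: A lower bound on $x^2$.* Consider a confirming date $t$ with action $1$. For large $t$, (c) and (5) show that $x^2$ falls by at most $Ae^{\kappa K}v_te^{-\kappa\delta V_t}$. By (4), the total fall over all such dates is finite. At confirming dates with action $M$, $x^2$ rises. If $t$ is a surprise, then (a) and (5) give $x^2_{t+1}\geq-B+\delta S_{t+1}-K$. Therefore, for some $K'$ and all $t$,

$$x^2_t\geq\delta S_t-K'.\tag{6}$$

*Step 5: Commitment of $x^3$.* Its increment at date $t$ is $D_{a_t}(x^2_t)$. Each value of $S_t$ occurs at most once among the surprise dates. There are four cases.

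- If $a_t=1$, the increment is at most $D_1(-K')<0$, by (6).
- If $1<a_t<M$, the date is a surprise, and the increment is at most $c_{M-1}-x^2_t\leq c_{M-1}+K'-\delta S_t$. This is below $-1$ with finitely many exceptions.
- If $a_t=M$ and the date is a surprise, the increment is at most $D_M(\delta S_t-K')$. These terms are summable by (c).
- If $a_t=M$ and the date is confirming, then for large $t$ the increment is at most $Ae^{\kappa K}v_te^{-\kappa\delta V_t}$, by (c) and (5). These terms are summable by (4).

Thus $x^3$ is committed to $L$. □

**Proof of Theorem 1.** Assumption 2 follows from Assumption 3, since all signal models are correct. Let $x^*$ be the belief of $\xi_0$. Types $\xi_0$ and $\xi_1$ have the same subjective type distribution, so their beliefs have the same increments. The belief of $\xi_1$ is thus $x^*+\varepsilon$, where

$$\varepsilon=\log\frac p{1-p}-\log\frac{p'}{1-p'}.$$

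If $p'<p$, Lemma 3 shows that $\xi_4$ is committed to $L$ on every path. By Lemma 1, the direction of commitment alternates thereafter. Lemma 2 completes the proof. The case $p'>p$ is symmetric. □

**Proof of Corollary 1.** The actual belief $x_t$ at a given history, and the probability of that history, depend continuously on finitely many priors. For each integer $K\geq1$, let $O^+_K$ be the set of sequences for which $P^\omega(x_t>K\text{ for some }t)>1-1/K$ in both states. Define $O^-_K$ in the same way, using $x_t<-K$. These sets are open, because the inequalities hold only if they hold with $t$ restricted to some finite horizon.

They are also dense. Keep any finite initial segment of a sequence, and continue it with $p,p,p,p,p',p',\dots$ for distinct $p,p'\in J$. A constant tail behaves as a standard type, so the continuation is type $\xi_4$. By Lemmas 1 to 3, society learns a fixed state almost surely, and exchanging $p$ and $p'$ reverses that state.

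By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. On it, society cycles almost surely in both states. □

### A.3 The Structure Theorem

**Proof of Theorem 2.**

*Step 1: Switches.* Let $\sigma$ map histories to $\{-1,+1\}$. A *switch* for $\sigma$ is a type that is committed to $R$ on every path where $\sigma(h_t)$ is eventually $+1$, and committed to $L$ on every path where it is eventually $-1$. We build switches from types with the correct signal model and the cutoffs of $\theta_1$, so Assumptions 1 and 2 are preserved.

An anchor with belief $\sigma(h_t)\,t$ is a switch.

Under Assumption 3 there is another construction. Let $x^*$ be the belief of a standard type, and let $g^0$ be the anchor with belief $x^*_t-\varepsilon\sigma(h_t)$. For $j=1,2,3$, let $g^j$ be a Bayesian type who believes that everyone is $g^{j-1}$. By Lemma 3, $g^3$ is a switch. If $\sigma$ is constant, type $\xi_4$ of Example 1 is a switch for suitable priors within $\varepsilon$ of each other. Using these switches below yields part 3.

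*Step 2: The environment.* Given functions $\sigma_1,\dots,\sigma_k$, create a Bayesian type $(i,d,\theta)$ with the label of $\theta$ for each $i\leq k$, $d\in\{0,\dots,n\}$ and $\theta\in\Theta$. For $d<n$, it assigns probability $\hat\pi_\theta(\theta')$ to $(i,d+1,\theta')$. For $d=n$, it believes that everyone is a given switch for $(-1)^{n+1}\sigma_i$. The actual types are $\theta'_i=(i,0,\theta_i)$, with probabilities $\pi(\theta_i)$.

By backward induction, $(i,d,\theta)$ agrees with $\theta$ to order $n-d$. Applying Lemma 1 a total of $n+1$ times shows that $\theta'_i$ is a switch for $\sigma_i$. Lemma 2 then gives the following property.

(∗) In either state, almost surely, if $\sigma_i$ is eventually $+1$, then $\theta'_i$ learns $R$ and its agents eventually choose $M$. If $\sigma_i$ is eventually $-1$, then $\theta'_i$ learns $L$ and its agents eventually choose $1$.

Bayesian beliefs at date $t$ depend on the $\sigma_i$ only at earlier dates. We may therefore define $\sigma_i(h_t)$ recursively, in terms of the history and the actual types' beliefs through date $t$.

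*Step 3: Implementing one outcome.* From any date on, we can implement any $o\in\{L,R,C\}^k$. If $o_i=R$, set $\sigma_i=+1$. If $o_i=L$, set $\sigma_i=-1$. If $o_i=C$, set $\sigma_i=+1$ until the belief of $\theta'_i$ exceeds $1$, then $-1$ until it is below $-2$, then $+1$ until it exceeds $3$, and so on. By (∗), each of these phases ends almost surely. The outcome is thus $o$ almost surely in both states, which proves part 2.

*Step 4: Revealing the state.* Choose $K$ so large that an actual type with belief at least $K$ chooses an action other than $M$ only if $s\leq-1$. Consider the following *exploration rule*. Set all $\sigma_i=+1$ until every actual belief is at least $K$. Then set all $\sigma_i=-1$ until an action other than $M$ is taken. Repeat.

The first phase ends almost surely, by (∗). So does the second: otherwise beliefs would tend to $-\infty$ by (∗), although action $M$ only raises them. At the date that ends the second phase, every actual belief is still at least $K$. The action taken then has true likelihood ratio at most $e^{-1}$, and conditional probability at most $F^\omega(-1)<1$. Almost surely there are infinitely many such dates. This has two consequences.

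First, $Z_t=P^R(h_t)/P^L(h_t)$ is a nonnegative martingale under $P^L$, so it converges. It is multiplied by at most $e^{-1}$ infinitely often, so its limit is zero. Let $H^L_T$ be the set of date-$T$ histories with $Z_T<1$, and let $H^R_T$ be its complement. Then $P^L(H^L_T)\to1$, and by bounded convergence

$$P^R(H^L_T)=E^L\big[Z_T\mathbf 1\{Z_T<1\}\big]\to0.$$

Second, the probability of the realized history tends to zero almost surely in each state. Hence the largest probability of any single date-$T$ history tends to zero.

*Step 5: Matching the targets.* Fix $\eta'>0$. Choose $T$ so that, in each state $\omega$, $P^\omega(H^\omega_T)>1-\eta'$ and each date-$T$ history has probability less than $\eta'$. List the histories in $H^\omega_T$ and cut the list into consecutive blocks, one for each outcome $o$. This can be done so that block $o$ has $P^\omega$-probability within $\eta'$ of $\rho^\omega(o)P^\omega(H^\omega_T)$.

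Follow the exploration rule before date $T$. From date $T$ on, use Step 3 to implement the outcome assigned to $h_T$. The distribution of $h_T$ is unchanged. The distribution of outcomes in state $\omega$ is therefore within $(3^k+1)\eta'$ of $\rho^\omega$. Taking $\eta'$ small proves part 1, and the claim about actions follows from (∗). □

### A.4 Autarkic Types

**Proof of Theorem 3.** The set of conjectures is weakly compact, and $\psi^\omega_\mu$ is continuous in $\mu$ and bounded away from zero. Action $1$ is chosen on a lower half-line of signals, so

$$\psi^L_\mu(1)-\psi^R_\mu(1)\geq\alpha\big(\chi^L(1)-\chi^R(1)\big)>0.\tag{7}$$

In particular $\gamma(\psi^L_\mu,\mu)<0$, since it is the negative of a Kullback-Leibler divergence between distinct distributions. Let $q_t$ denote the true distribution of $a_t$ given $h_t$.

*Part 1.* Agreement to order $1$ implies that, at every history, each actual social type perceives the action distributions $(\psi^L_\mu,\psi^R_\mu)$ for some conjecture $\mu$. By compactness, $\gamma(q,\mu)$ is negative and bounded away from zero for all $\mu$ and all $q$ in some neighborhood $Q_0$ of $q^L$. The log-likelihood ratios are bounded. A second-order expansion therefore gives $\lambda\in(0,1/2]$ and $r_0<1$ such that

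$$\sum_mq(m)\left(\frac{\psi^R_\mu(m)}{\psi^L_\mu(m)}\right)^{\lambda}\leq r_0\qquad\text{for all }\mu\text{ and all }q\in Q_0.$$

Let $W_t=\sum_\theta\pi(\theta)e^{\lambda x_{\theta,t}}$, summing over social types. The share of social agents with belief above $-K$ is at most $e^{\lambda K}W_t$. So there is a $\bar W>0$, depending only on $\mathcal E$, such that $W_t\leq\bar W$ implies $q_t\in Q_0$. In that case $E^L[W_{t+1}\mid h_t]\leq r_0W_t$.

Let $\tau$ be the first date $t\geq n+1$ with $W_t>\bar W$. From date $n+1$ on, both $W_{t\wedge\tau}$ and $r_0^{-(t\wedge\tau)}W_{t\wedge\tau}$ are nonnegative supermartingales. Hence $P^L(\tau<\infty)\leq E^L[W_{n+1}]/\bar W$. On $\{\tau=\infty\}$, almost surely $W_t\to0$, so all actual social types learn $L$.

Through date $n+1$, all actual social types hold the belief $x^*_t$ that they would hold in $\mathcal E$, and the history has the same distribution as in $\mathcal E$. By (7),

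$$r_1\equiv\max_{x\in[-\infty,\infty]}\sum_m\big(\psi^L_{[x]}(m)\psi^R_{[x]}(m)\big)^{1/2}<1.$$

Thus $E^L[e^{x^*_{n+1}/2}]\leq e^{x^*_1/2}r_1^n$. Jensen's inequality gives $E^L[W_{n+1}]\leq e^{\lambda x^*_1}r_1^{2\lambda n}$, which proves the bound.

If $M=2$, then $q^L(2)=\alpha\chi^L(2)\leq\psi^L_\mu(2)$ for every $\mu$. By (7), $\gamma(q,\mu)$ is increasing in $q(2)$. So $\gamma(q^L,\mu)\leq\gamma(\psi^L_\mu,\mu)<0$.

*Parts 2 and 3.* Let $Q$ be a compact set of action distributions. Let $\mu_+$ and $\mu_-$ be certain conjectures with $\gamma(q,\mu_+)>0>\gamma(q,\mu_-)$ for all $q\in Q$. Create types $(j,u,\pm)$ for $j=0,\dots,n+1$ and $u\in U$, as follows.

Type $(0,u,\pm)$ is an anchor with the cutoffs of $u$ and belief $\pm\infty$. For $j\geq1$, type $(j,u,\pm)$ is Bayesian with the label of $u$. It assigns the autarkic types their true probabilities. For each $u'\in U$ and each sign $\sigma$, it assigns probability $(1-\alpha)w_{u'}\,\mu_{\pm,u'}(\{\sigma\infty\})$ to type $(j-1,u',\sigma)$.

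By induction, $(j,u,\pm)$ agrees with $u$ to order $j-1$ for $j\geq1$. Its belief $x^{j,\pm}_t$ does not depend on $u$. Let the actual social types be $(n+1,u,+)$, with probabilities $(1-\alpha)w_u$. This environment agrees with $\mathcal E$ to order $n$.

We claim that, almost surely on the event that the distance from $q_t$ to $Q$ tends to zero, $x^{j,+}_t\to\infty$ and $x^{j,-}_t\to-\infty$ for every $j$. This holds for $j=0$. If it holds for $j-1$, the action distributions perceived by $(j,u,\pm)$ converge to $(\psi^L_{\mu_\pm},\psi^R_{\mu_\pm})$. The expected increments of $x^{j,+}$ are then eventually positive and bounded away from zero, and those of $x^{j,-}$ are eventually negative and bounded away from zero. Increments are bounded, so the strong law proves the claim.

For part 2, take $Q=\{q^L\}$, $\mu_+=\mu$ and $\mu_-=[-\infty]$. If the common belief of the actual social types tends to $-\infty$, then $q_t\to q^L$. By the claim, that belief then tends to $\infty$ almost surely. So the event has probability zero.

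For part 3, take $Q=\{\psi^L_{[x]}:x\in[-\infty,\infty]\}$. Then $q_t\in Q$ at every date, and the claim gives the result. □

### A.5 Infinite Information

**Proof of Proposition 1.** Let $\theta$ be the type in the statement, and fix a path that is eventually equal to $M$. The types that $\theta$ believes in are Bayesian, so their beliefs are eventually increasing and hence bounded below. Thus $\hat\psi^L_{\theta,t}(M)$ is bounded away from zero, and $x_{\theta,t}\leq Kt$ for some $K>0$.

In state $L$, the conditional probability that $a_t\neq M$ is therefore at least $\pi(\theta)F^L(c_{\theta,M-1}-Kt)$. Since $\int e^s\,dF^L=1$, it is the negative part of $s$ that fails to be integrable. These probabilities are thus not summable, and the path has probability zero. There are only countably many such paths. □

## B Proofs from Section 4

**Proof of Proposition 2.** Write $x^i$ for the belief of level $i$. Consider a path on which the frequency of action $M$ tends to one. We claim that odd levels are bounded above, and that even levels satisfy $x^i_t\geq bt-K$ for some $b>0$ and $K$. Level 1 is constant.

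If $x^i\leq K$, the increments of $x^{i+1}$ are at least $D_{a_t}(K)$. This is positive for $a_t=M$ and finite otherwise, so $x^{i+1}$ grows at least linearly.

If $x^i_t\geq bt-K$, the increments of $x^{i+1}$ after $M$ are at most $-\log\big(1-F^L(c_{M-1}+K-bt)\big)$. These are summable by Assumption 2. The increments after other actions are at most $c_{M-1}-x^i_t$, which is eventually negative. So $x^{i+1}$ is bounded above, and the claim follows.

If $j$ is even, the path on which everyone chooses $M$ has probability $\prod_t\big(1-F^L(c_{M-1}-x^j_t)\big)>0$ in state $L$. State $R$ is symmetric.

Let $j$ be odd. If $x^j_t\to\infty$, then almost surely the frequency of $M$ tends to one, contradicting the claim. The limit $-\infty$ is excluded in the same way. Finally, suppose that $x^j_t$ has a finite limit. Then actions $1$ and $M$ have conditional probabilities bounded away from zero. By the conditional Borel-Cantelli lemma, almost surely there are infinitely many dates at which either $x^{j-1}_t\geq0$ and $a_t=1$, or $x^{j-1}_t<0$ and $a_t=M$. At these dates $x^j$ moves by at least $\min\{|D_1(0)|,D_M(0)\}>0$, a contradiction. □

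**Proof of Proposition 3.** Let $\beta^\omega=1-F^\omega(0)$, so that $\beta^R>\beta^L$. For $1<m<M$,

$$\chi^\omega(m)=w_{m-1}\beta^\omega+w_m(1-\beta^\omega).$$

Hence $\log\big(\chi^R(m)/\chi^L(m)\big)$ has the sign of $w_{m-1}-w_m$.

Let $\mu^m$ be the conjecture that baselines $u<m$ have belief $-\infty$ and baselines $u\geq m$ have belief $\infty$. Under $\mu^m$, social consumers buy every quantity except $m$, each with a positive probability that does not depend on the state. As $\alpha\to0$, therefore, uniformly in $q$,

$$\gamma(q,\mu^m)=q(m)\log\frac{\chi^R(m)}{\chi^L(m)}+O(\alpha).$$

For every $x$ and $\omega$, $\psi^\omega_{[x]}(m)$ is a convex combination of $w_{m-1}$ and $w_m$, so it is bounded away from zero. If $w_{m-1}\neq w_m$ and $\alpha$ is small, then $\gamma(\psi^\omega_{[x]},\mu^m)$ has the sign of $w_{m-1}-w_m$ for all $x$ and both states.

Since $w$ is not monotone, both signs occur. This supplies conjectures $\mu_+$ and $\mu_-$ for the construction in Appendix A.4, with $Q=\{\psi^\omega_{[x]}:x\in[-\infty,\infty],\ \omega\in\{L,R\}\}$. The claim proved there now applies in both states. Taking the actual social types to be $(n+1,u,+)$ gives $\omega^*=R$, and taking them to be $(n+1,u,-)$ gives $\omega^*=L$. □
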